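# Near-Optimal Treatment Regimes from Polylogarithmic Trials on Unobserved Networks with Known Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials are run to find good treatment policies. When participants influence one another, the best policy depends on a network that may be unobserved and far too large to reconstruct from the trial. We study this problem in the Markovian interference model of Li and Wager, which has an undirected network, contracting dynamics, and an unknown smooth activation function for each of $n$ units. We assume in addition that the degrees are known and that every unit responds both to treatment and to its peers. We show that a single adaptive trial, of length polynomial in $\log n$ and $1/\varepsilon$, estimates the normalized adjacency matrix to within $\varepsilon$ in operator norm, on every graph. The same trial estimates the long-term value of every vector of treatment probabilities to within $\varepsilon$. With unrestricted computation, it also yields a regime within $\varepsilon$ of the best history-dependent one. In contrast, non-adaptive trials need a length linear in the degree, in the worst case, to choose a good targeting rule. If the degrees are unknown, or some units ignore their peers, even adaptive trials can need order $n/\log n$ periods.

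## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant's treatment again at every decision point (Klasnja et al., 2015; Liao et al., 2016). In mobile health its purpose is to decide who should receive a prompt, and when. If participants react to their friends' behavior, this decision cannot be made one person at a time. Under a budget, for example, it may be best to concentrate prompts on one community, or to avoid prompting two friends together.

Li and Wager (2022) introduced a Markov model for MRTs with this kind of interference. They gave a consistent estimator of the long-term total effect of a vanishingly small change in the treatment probabilities. It requires the network to be observed, all degrees to be of a common order $D\to\infty$, and a trial much longer than $D^2$ periods. This leaves open how long one must experiment to find a nearly optimal policy, particularly when the network is not observed.

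A count suggests that the answer grows with $D$. Listing the edges takes at least of order $nD$ bits when $D\le n/2$, whereas $T$ periods reveal only $nT$ binary outcomes. Independent randomization also averages out within neighborhoods, so it hardly changes anyone's exposure.

We show that the answer is nevertheless polylogarithmic in $n$, whatever the degree. We keep the contraction and smoothness conditions of Li and Wager. We add that the degrees are known, and that each unit's sensitivities to treatment and to its peers are bounded away from zero. Our results are as follows.

1. An adaptive trial of polylogarithmic length estimates the normalized adjacency matrix of any undirected graph in operator norm (Theorem 1).
2. A trial of polylogarithmic length estimates all long-term total effects simultaneously, and determines a nearly optimal regime under any per-period constraint on treatments (Theorem 4). Its planning steps are not claimed to be computationally efficient.
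3. In the worst case, choosing a good targeting rule takes at least of order $D$ periods without adaptivity. It takes at least of order $n/\log n$ periods without the degrees, or without responsiveness to peers (Theorem 5).

The idea is to make the population run a power iteration. A small perturbation of the treatment probabilities in a direction $v$ produces, two periods later, a noisy measurement of the adjacency matrix times $v$. We subtract our current prediction, magnify the residual, and use it as the next perturbation. Since friendship is mutual, the units that reveal an error are also the units to perturb in order to enlarge it. An error of size $n^{-1/2}$ thus becomes visible after logarithmically many rounds. The main difficulty is that the measurements are nonlinear, with a bias far larger than the initial signal.

Section 2 sets out the model. Section 3 constructs the trial that learns the network, and Section 4 treats policy learning and the lower bounds. Proofs are in the appendix.

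### 1.1 Related work

Several methods estimate population-level effects without the network. They use baseline information or staggered rollouts (Yu et al., 2022; Cortez et al., 2022), a random model of interference (Shirani and Bayati, 2023), or known clusters (Viviano and Rudder, 2020). Nar et al. (2026) learn dynamic policies over groups of units from a parametric model on an observed network.

Closer to our question is work on bandits with unknown interference. The regret bounds of Agarwal et al. (2024) are exponential in the neighborhood size. For an unknown network, those of Wang et al. (2026), who assume linear spillovers, are polynomial in it. Gleich et al. (2026) learn the edges and an allocation jointly. These models differ from ours, so the bounds are not directly comparable. We know of no earlier guarantee for unit-level policy optimization, on an arbitrary unobserved graph with nonparametric responses, whose horizon is polylogarithmic at every degree.

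Our methods have several antecedents. Perturbing treatments to measure equilibrium responses follows Wager and Xu (2021). Jambulapati et al. (2023) recover spectral approximations of Laplacians from accurate matrix-vector products, and Hardt and Price (2014) analyze a power method whose errors are small along the leading eigenvectors. Neither kind of accuracy is available here. Our sensitivity argument is related to the saddle-point analysis of Jin et al. (2017). Deleting coordinates according to their eigenvector mass appears in Ivkov and Schramm (2024), for an observed matrix. Fitting multiplicative weights to counterexamples is standard (Freund and Schapire, 1997; Hardt and Rothblum, 2010). Our second stage adapts factored and reward-free exploration (Kearns and Koller, 1999; Jin et al., 2020). The lower bounds use information arguments like those of Russo and Zou (2016) and Simchowitz et al. (2018).

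## 2 Problem Setup

There are $n\ge2$ units on a simple undirected graph with adjacency matrix $A$ and degrees $d_i\le D$, where $D\geq 1$. Put $J=A/D$. In period $t$ the experimenter observes outcomes $Y_t\in\{0,1\}^n$ and assigns treatments $W_t\in\{0,1\}^n$. The exposures $Z_t=JY_t\in[0,1]^n$ are not observed.

**Assumption 1 (MDP with network interference).** There are functions $f_i:\{0,1\}^2\times[0,1]\to[0,1]$ such that, given the past,
$$Y_{i(t+1)}\sim\operatorname{Ber}\big(f_i(Y_{it},W_{it},Z_{it})\big)\quad\text{independently over }i.$$

The next three conditions hold for all $i,y,w,z$, with a constant $\kappa\in(0,1)$. Primes denote derivatives in $z$.

**Assumption 2 (Contraction).** $|f_i(1,w,z)-f_i(0,w,z)|\le B$ and $|f_i'|\le L$, where $B+L\le1-\kappa$.

**Assumption 3 (Smoothness).** $|f_i''|\le1/\kappa$.

**Assumption 4 (Responsiveness).** (a) $|f_i(y,1,z)-f_i(y,0,z)|\ge\kappa$. (b) $|f_i'(y,0,z)|\ge\kappa$.

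Assumptions 1–3 are those of Li and Wager, with the number of active neighbors divided by $D$. Assumption 4 is new. It allows the effects to differ across units in sign, size and shape.

A *trial* of length $T$ chooses each of $W_0,\dots,W_{T-1}$ from the observed history and a random seed. It sees one trajectory, from an arbitrary initial state, and cannot reset the system. Unless stated otherwise, it knows $d_1,\dots,d_n$, $D$, $B$, $L$ and $\kappa$, and nothing else about $A$ or the $f_i$. A trial is *non-adaptive* if its treatments depend on the seed alone. This covers Bernoulli MRTs, as well as switchbacks and rollouts scheduled in advance.

### 2.1 Causal estimands

**Long-term total effect.** If $W_{it}\sim\operatorname{Ber}(\pi_i)$ independently, contraction gives $Y_t$ a unique stationary law $\mu(\pi)$. Following Li and Wager, set
$$V(\pi)=\frac1n\sum_i\mathbb E_{\mu(\pi)}[Y_i],\qquad \tau_{\rm LTE}(\pi,\pi')=V(\pi)-V(\pi').$$

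**Value of a regime.** Let $\mathcal W\subseteq\{0,1\}^n$ be a nonempty set of allowed treatment vectors, such as those meeting a budget. A $\mathcal W$-*regime* $\omega$ is any randomized, history-dependent rule with $W_t\in\mathcal W$. Its value from a given initial state is
$$V(\omega)=\limsup_{H\to\infty}\frac1{nH}\sum_{t<H}\sum_i\mathbb E_\omega[Y_{it}].$$

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|x|_1=n^{-1}\sum_i|x_i|$. For a set $S$ of units, $\Pi_S$ is the coordinate projection and $M_S=\Pi_SM\Pi_S$. We often use the fact that $\|M\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

Let $\mathcal J$ be the set of symmetric nonnegative matrices with row sums at most one. A *model* consists of a matrix in $\mathcal J$ and $[0,1]$-valued activation functions that are $B$-Lipschitz in $y$ and $L$-Lipschitz in $z$. We identify a model with its mean map, which for the true system is $F_i(y,w)=f_i(y_i,w_i,(Jy)_i)$.

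The constants $C$, $c$ and those in $O(\cdot)$ depend at most on $\kappa$. Given an accuracy $\varepsilon$ and a failure probability $\alpha$, both in $(0,1/2)$, let
$$\ell=\lceil C_0\log(n/\varepsilon\alpha)\rceil .$$
The constant $C_0=C_0(\kappa)$ is chosen last and is sufficiently large. A probability is *negligible* if it is at most $C(n\ell/\varepsilon)^{C}e^{-\ell}$. Such a probability is smaller than $\alpha$, and than any fixed power of $\varepsilon/\ell$, once $C_0$ is large.

## 3 Learning the network

**Theorem 1 (Network estimation).** *Under Assumptions 1–4, with known degrees, there is an adaptive trial of length at most $C(\ell/\varepsilon)^{64}$ that returns $\hat J\in\mathcal J$ with*
$$\mathbb P\big(\|\hat J-J\|\le\varepsilon\big)\ge1-\alpha .$$

There is no condition on the rank, spectral gap, density or minimum degree of the graph. The theorem does not identify individual edges. It does control the eigenvalues of $J$ and the resolvents $(I-\beta J)^{-1}$ for $|\beta|<1$, which govern targeting in network games (Ballester et al., 2006; Galeotti et al., 2020).

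Set $\delta=(\varepsilon/\ell)^5$. If $D<\ell\delta^{-6}$, there is time to test every edge. The rest of this section concerns the case $D\ge\ell\delta^{-6}$.

### 3.1 Measuring matrix-vector products

Let $\mu$ be the stationary law when all treatment probabilities are $1/2$, and let $q=\mathbb E_\mu[JY]$. Define the baseline, treatment effect and slope of unit $i$ by
$$a_i(y)=f_i(y,0,q_i),\qquad b_i(y)=f_i(y,1,q_i)-a_i(y),\qquad s_i(y)=f_i'(y,0,q_i).$$
Given estimates $\hat b_j$, a *probe* with input $v\in[-1,1]^n$ has three steps.

1. *Washout.* Treat everyone independently with probability $1/2$ for $\lceil\ell/\kappa\rceil$ periods. Call the resulting state $Y^0$.
2. Treat each $j$ independently with probability $1/2+\delta v_j/\hat b_j(Y_j^0)$. Call the next state $Y^1$.
3. Treat nobody. Call the next state $Y^2$.

We first calibrate with $\lceil\ell\delta^{-6}\rceil$ probes at $v=0$, which do not need $\hat b$. Among those with $Y_i^0=y$, let $\hat b_i(y)$ be the difference in the mean of $Y_i^1$ between probes that treat $i$ in step 2 and probes that do not. Let $\hat a_i(y)$ be the mean of $Y_i^2$ among probes with $Y_i^1=y$. We then run equally many probes at $v=\mathbf 1$ and compute the corresponding mean $\hat a_i^+(y)$. With $r_i=d_i/D$, put
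$$\hat s_i(y)=\frac{\hat a_i^+(y)-\hat a_i(y)}{\delta r_i}\qquad\text{if }r_i\ge\delta .$$
This is the step that needs the degrees.

The *readout* of any later probe is
$$X_i=\frac{Y_i^2-\hat a_i(Y_i^1)}{\delta\,\hat s_i(Y_i^1)}\ \text{ if }r_i\ge\delta,\qquad X_i=0\ \text{ otherwise}.$$
We average $m=\lceil\ell\delta^{-4}\rceil$ readouts with the same input and add artificial noise:
$$\mathcal O(v)=\frac1m\sum_{k=1}^mX^{(k)}+\sigma G,\qquad G\sim N(0,I_n),\quad\sigma=\delta/\sqrt\ell. \tag{1}$$

The vector $\mathcal O(v)$ is close to $Jv$. That alone is not enough, since a small systematic error could cancel a signal of size $n^{-1/2}$. We also need the law of $\mathcal O(v)$ to respond correctly to infinitesimal changes in $v$.

**Definition.** A $\gamma$-*oracle* for a matrix $M$ returns a fresh random vector $\mathcal O(v)$ on each input $v\in[-1,1]^n$, such that:

(i) $\|\mathcal O(v)-Mv\|_\infty\le\gamma$, except with negligible probability;

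(ii) for every Lipschitz $C^1$ function $U:\mathbb R^n\to\mathbb R$,
$$\big\|\nabla_v\mathbb E[U(\mathcal O(v))]-M^{\sf T}\,\mathbb E[\nabla U(\mathcal O(v))]\big\|\le\gamma\operatorname{Lip}(U).$$

To justify differentiation, we also require $\mathcal O(v)$ to be a linear function of $v$ plus a draw from a finite mixture of fixed, possibly degenerate, Gaussian laws with weights polynomial in $v$.

By the chain rule, oracles can be combined. If $\mathcal O_k$ is a $\gamma_k$-oracle for $M_k$, then $\Pi_S\mathcal O_1(\Pi_{S'}v)$ is a $\gamma_1$-oracle for $\Pi_SM_1\Pi_{S'}$. For a known matrix $N$, the sum $\mathcal O_1(v)+\mathcal O_2(v)-Nv$, with independent calls, is a $(\gamma_1+\gamma_2)$-oracle for $M_1+M_2-N$.

Call the washouts *exact* if each $Y^0$ is drawn from $\mu$ independently of the past. The real trial can be coupled with this idealization so that they differ with negligible probability.

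**Proposition 2 (Probes give an oracle).** *Suppose that Assumptions 1–4 hold, $D\ge\ell\delta^{-6}$, and washouts are exact. Except with negligible probability over the calibration, (1) is a $C\sqrt\delta$-oracle for $J$.*

### 3.2 Amplifying the residual

Let $M$ be a symmetric matrix, which will be the error of our current estimate. Fix $\eta\in(0,1)$ and a $C^1$ function $\phi:\mathbb R\to(-1,1)$ with $0\le\phi'\le1$ and $\phi(x)=x$ for $|x|\le1/2$. A *sweep* on a set $S$ draws $x_0$ uniformly from $[-1,1]^n$ and iterates
$$x_{k+1}=\phi\big(\Pi_S\mathcal O(\Pi_Sx_k)/\eta\big),\qquad k=0,\dots,\ell-1, \tag{2}$$
with $\phi$ applied coordinatewise. A unit $i\in S$ is *flagged* if its oracle output ever exceeds $\eta/2$ in absolute value. We begin with all units in $S$, and remove the flagged units after each sweep.

**Proposition 3 (Finding errors).** *Let $M$ be symmetric with $\|M\|\le3n$, let $\log(n/\eta)\le\ell$, and let $\mathcal O$ be a $\gamma$-oracle for $M$ with $\gamma\le\eta/(16\ell)$. Then $2^{13}\ell^5$ sweeps produce a set $S$ and vectors $x^{(i)}\in[-1,1]^n$ such that, except with negligible probability,*
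$$\|M_S\|\le4\eta\qquad\text{and}\qquad(Mx^{(i)})_i\ge\eta/4\quad\text{for all }i\notin S.$$

If many units are removed, their vectors $x^{(i)}$ show how to improve the estimate substantially. If few are removed, the estimate is already accurate on the others, and we can concentrate on the few. Theorem 1 follows by alternating these two steps.

## 4 Estimation of long-term effects and optimal regimes

### 4.1 One trial for all policies

With $\hat J$ in hand, exposures can be approximated from observed outcomes. The $f_i$ cannot be learned everywhere, because treatments may be unable to produce some exposures. It suffices to learn them wherever some regime can keep a non-negligible fraction of the units. The second stage of the trial repeatedly steers the population toward exposures that it has not yet sampled.

**Theorem 4 (Policy evaluation and optimization).** *Under Assumptions 1–4, with known degrees, there is an adaptive trial of length at most $C(\ell/\varepsilon^3)^{64}$ that returns a model $\hat F$ for which, with probability at least $1-\alpha$, both of the following hold.*

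1. *The stationary laws $\hat\mu(\pi)$ of $\hat F$ satisfy*
$$\sup_{\pi\in[0,1]^n}\frac1n\sum_i\big|\mathbb E_{\hat\mu(\pi)}[Y_i]-\mathbb E_{\mu(\pi)}[Y_i]\big|\le\varepsilon .$$
*In particular, $\tau_{\rm LTE}(\pi,\pi')$ is estimated to within $2\varepsilon$ for all pairs $\pi,\pi'$ at once.*
2. *For every nonempty $\mathcal W$, the model $\hat F$ determines a rule $\hat\omega:\{0,1\}^n\to\mathcal W$ such that $V(\hat\omega)\ge V(\omega)-\varepsilon$ for every $\mathcal W$-regime $\omega$ and every initial state.*

The competing regime $\omega$ may use the true graph and activation functions. The constraint $\mathcal W$ applies to deployment, not to the trial, and may be chosen afterwards.

### 4.2 Lower bounds

Consider the easier task of choosing $\hat\pi$ from $\mathcal P=\{\pi\in[0,1]^n:|\pi|_1\le1/2\}$. Say that a trial started at $Y_0=0$ *succeeds* on a family of systems if
$$\max_{\pi\in\mathcal P}V(\pi)-\mathbb E[V(\hat\pi)]\le10^{-3}$$
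for each member. Under its assumptions, Theorem 4 gives success in $C(\log n)^{64}$ periods.

**Theorem 5 (Lower bounds).** *Take $B=0$, $L=1/2$ and $\kappa=1/12$. There is an absolute $c>0$ such that the following hold for all sufficiently large $D$ and $n$.*

1. *(Adaptivity.) If $2D$ divides $n$, there is a family of $D$-regular graphs, with one known activation function satisfying Assumptions 1–4, on which a successful non-adaptive trial needs $T\ge cD$. A successful adaptive trial needs $T\ge c\log D$.*
2. *(Degrees.) If $n$ is even, there is a family satisfying Assumptions 1–4 with $D=n$ on which any successful trial that is not told the degrees needs $T\ge cn/\log n$.*
3. *(Responsiveness to peers.) If $4$ divides $n$, there is a family of $(n/4)$-regular graphs with known activation functions on which any successful trial needs $T\ge cn/\log n$. It satisfies Assumptions 1–4, except that 4(b) fails for half of the units.*

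## 5 Discussion

Under Assumptions 1–4, knowing how many friends each participant has is enough to optimize treatment after polylogarithmically many periods. Adaptivity reduces the worst-case length from at least of order $D$ to polylogarithmic, an exponential saving on dense graphs. The degrees matter because they separate influence from sensitivity. In part 2 of Theorem 5, a sensitive unit with few friends behaves like a less sensitive unit with many, but the second is more valuable to treat.

The results concern what can be learned, and the design is not practical as it stands. Its exponents are very large and have not been optimized. The first stage needs only matrix arithmetic and one convex program, but the second solves planning problems with $2^n$ states. We have not shown that Assumption 4(a) is necessary. The correct power of $\log n$ is also open.

## A Proofs

### A.1 Some lemmas

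In any model, flipping $y_j$ changes $F_i(y,w)$ by at most $\Gamma_{ij}$, where $\Gamma=BI+LJ$ is symmetric with row sums at most $1-\kappa$. Hence
$$|F(y,w)-F(y',w)|_1\le(1-\kappa)|y-y'|_1. \tag{3}$$
Two product Bernoulli laws with means $p,p'$ can be coupled so that coordinate $i$ differs with probability $|p_i-p_i'|$. We use this coupling throughout. The first lemma collects standard consequences of contraction.

**Lemma 6 (Baseline law).** *Under Assumptions 1, 2 and 4(a):*

1. *After a washout from any state, the law of $Y^0$ is within $ne^{-\ell}$ of $\mu$ in total variation.*
2. *If flipping coordinate $j$ changes $g$ by at most $c_j$, then $\mu(|g-\mathbb E_\mu g|>x)\le2\exp(-2\kappa x^2/\|c\|^2)$.*
3. *If a unit is treated with probability $p$, each value of its next outcome has probability at least $\kappa\min(p,1-p)$.*

*Proof.* Part 1 follows from (3) by coupling with a stationary copy that receives the same treatments.

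For part 2, let $P$ be the washout kernel. Each $P(y,\cdot)$ is a product law, so the bounded differences inequality gives $Pe^{\lambda g}\le\exp(\lambda Pg+\lambda^2\|c\|^2/8)$. The function $Pg$ has difference bounds $\Gamma c$. Iterating, and using $P^tg\to\mathbb E_\mu g$, we obtain
$$\log\mathbb E_\mu e^{\lambda(g-\mathbb E_\mu g)}\le\frac{\lambda^2}8\sum_{t\ge0}\|\Gamma^tc\|^2\le\frac{\lambda^2\|c\|^2}{8\kappa}.$$
Chernoff's bound finishes the argument.

For part 3, of two numbers in $[0,1]$ that differ by at least $\kappa$, one is at least $\kappa$ and one is at most $1-\kappa$. ∎

The next lemma linearizes $n$ discrete changes at once, with a total error that does not grow with $n$.

**Lemma 7 (Simultaneous linearization).** *Let $\nu=\bigotimes_i\nu_i$ and $\nu^j=\bigotimes_i\nu_i^j$, $j=1,\dots,n$, be laws on $[-\beta,\beta]^n$ with means $\bar x$ and $\bar x^j$. Suppose that $\operatorname{TV}(\nu_i^j,\nu_i)\le K_{ij}$, where $K$ has row and column sums at most $2$. Let $U$ be Lipschitz, let $\sigma\ge\beta$, and put $\tilde U(x)=\mathbb E[U(x+\sigma G)]$. Then*
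$$\sum_j\Big(\mathbb E_{\nu^j}\tilde U-\mathbb E_\nu\tilde U-\big\langle\mathbb E_\nu\nabla\tilde U,\ \bar x^j-\bar x\big\rangle\Big)^2\le\frac{C\beta^4}{\sigma^2}\operatorname{Lip}(U)^2 .$$

*Proof.* By scaling, take $\sigma=1$ and $\beta\le1$. Fix $x\in[-\beta,\beta]^n$. With Hermite polynomials $\mathrm{He}_k$, define
$$\rho_{ij}=\int e^{(t-x_i)G_i-(t-x_i)^2/2}\,(\nu_i^j-\nu_i)(dt)=\sum_{k\ge1}\frac{c_{ijk}}{k!}\mathrm{He}_k(G_i).$$
Here $c_{ijk}=\int(t-x_i)^k(\nu_i^j-\nu_i)(dt)$, so $|c_{ijk}|\le2K_{ij}(2\beta)^k$ and $c_{ij1}=\bar x^j_i-\bar x_i$. A Gaussian change of variables gives
$$\mathbb E\Big[U(x+G)\prod_i(1+\rho_{ij})\Big]=\int\tilde U\ d\bigotimes_i(\delta_{x_i}+\nu_i^j-\nu_i),$$
where $\delta_{x_i}$ is a point mass. The average of the right side over $x\sim\nu$ is $\mathbb E_{\nu^j}\tilde U$. Also $\mathbb E[U(x+G)G_i]=\partial_i\tilde U(x)$. Thus the $j$th error in the statement is the $\nu$-average of $\mathbb E[U(x+G)R_j]$, where
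$$R_j=\prod_i(1+\rho_{ij})-1-\sum_ic_{ij1}G_i .$$

Each $R_j$ is orthogonal to $1$ and to every $G_i$. For fixed $j,l$, put $g_i=\mathbb E[\rho_{ij}\rho_{il}]=\sum_kc_{ijk}c_{ilk}/k!$. Then
$$\mathbb E[R_jR_l]=\Big(\prod_i(1+g_i)-1-\sum_ig_i\Big)+\sum_i(g_i-c_{ij1}c_{il1}).$$
We have $|g_i|\le C\beta^2K_{ij}K_{il}$ and $|g_i-c_{ij1}c_{il1}|\le C\beta^4K_{ij}K_{il}$. Since $K^{\sf T}K$ has row sums at most $4$, the sum $\sum_i|g_i|$ is bounded, and the first bracket is $O((\sum_i|g_i|)^2)$. Therefore $|\mathbb E[R_jR_l]|\le C\beta^4(K^{\sf T}K)_{jl}$, and the Gram matrix of the $R_j$ has norm at most $C\beta^4$. By duality and the Gaussian Poincaré inequality,
$$\sum_j\mathbb E[U(x+G)R_j]^2\le C\beta^4\operatorname{Var}U(x+G)\le C\beta^4\operatorname{Lip}(U)^2 .$$
Average over $x$ and apply Jensen's inequality. ∎

**Lemma 8 (Comparing models).** *Let $F$ be a model, let $\mathcal W\ne\emptyset$, and let the reward $r(y,w)$ be $\Lambda$-Lipschitz in $y$ for $|\cdot|_1$. There are a number $g$ and a rule $\omega^\star:\{0,1\}^n\to\mathcal W$ with the following property. Let the system evolve under any model $F'$, from any state, and put $e(y,w)=|F(y,w)-F'(y,w)|_1$. Then, for every $H\geq 1$,*
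$$\mathbb E\,\frac1H\sum_{t<H}\Big(r-\frac\Lambda\kappa e\Big)(Y_t,W_t)\le g+\frac\Lambda{\kappa H}\quad\text{under every $\mathcal W$-regime}, \tag{4}$$
$$\mathbb E\,\frac1H\sum_{t<H}\Big(r+\frac\Lambda\kappa e\Big)(Y_t,W_t)\ge g-\frac\Lambda{\kappa H}\quad\text{under }\omega^\star. \tag{5}$$
*In particular, $g$ is the optimal long-run average reward in $F$.*

*Proof.* Let $P_w$ and $P'_w$ be the transition kernels, and put $\mathcal Th(y)=\max_{w\in\mathcal W}\{r(y,w)+P_wh(y)\}$. By (3), $\mathcal T$ preserves the class of $(\Lambda/\kappa)$-Lipschitz functions. Apply Brouwer's theorem to $h\mapsto\mathcal Th-\mathcal Th(0)$ on the members of this class with $h(0)=0$. This gives $\mathcal Th=h+g$. Let $\omega^\star$ attain the maximum. Coupling gives $|P_wh(y)-P_w'h(y)|\le(\Lambda/\kappa)e(y,w)$. Both bounds follow by telescoping, since the range of $h$ has length at most $\Lambda/\kappa$. ∎

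**Lemma 9 (Overlap requires information).** *Let $\zeta$ consist of $k$ independent blocks $\zeta_b$, each uniform over sign vectors of length $2m$ with zero sum. Put $\Delta_b(x)=\langle\zeta_b,x_b\rangle/(2m)$ and $\Delta(x)=(k^{-1}\sum_b\Delta_b(x)^2)^{1/2}$. If $x\in[0,1]^{2mk}$ is a function of data $\mathcal H$, then*
$$\mathbb E[\Delta(x)^2]\le\frac{I(\zeta;\mathcal H)}{mk}+\frac2m ,$$
*where $I$ is mutual information.*

*Proof.* For fixed $x$, $\Delta_b(x)$ is a centered mean of $m$ draws without replacement. Hoeffding's inequality gives $\mathbb P(|\Delta_b|>t)\le2e^{-2mt^2}$, so $\mathbb Ee^{m\Delta_b^2}\le3$. The Donsker–Varadhan inequality, applied to the joint law of $(\zeta,\mathcal H)$ and the product of its marginals, gives $\mathbb E\sum_bm\Delta_b^2\le I(\zeta;\mathcal H)+k\log3$. ∎

### A.2 Proof of Proposition 2

**Exposures in a probe.** Let $\bar F(y)$ be the mean of the next state under treatment probabilities $1/2$. The rows of $J$ and of $J\Gamma$ have squared norm at most $1/D\le\delta^6/\ell$. Both $JY^0$ and $J\bar F(Y^0)$ have mean $q$. By Lemma 6, except with negligible probability,
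$$\|JY^0-q\|_\infty+\|J\bar F(Y^0)-q\|_\infty\le C\delta^3. \tag{6}$$

In the first calibration batch, every conditioning event has probability at least $\kappa/4$, by Lemma 6. Hoeffding's inequality and (6) give $\hat b_i(y)=b_i(y)+O(\delta^3)$ for all $i,y$, except with negligible probability. Fix such estimates. Since $\delta$ is small, all treatment probabilities in step 2 then lie in $[1/4,3/4]$.

Given $Y^0$, the coordinates of $Y^1$ are independent, with means
$$\bar F_j(Y^0)+\delta\theta_jv_j,\qquad\theta_j=\frac{F_j(Y^0,\mathbf 1)-F_j(Y^0,0)}{\hat b_j(Y^0_j)}. \tag{7}$$
Always $|\theta_j|\le C$. Write $Z^1=JY^1$. By (6) and Hoeffding's inequality, for each $v$ the event
$$\max_j|\theta_j-1|\le C\delta^3,\qquad\|Z^1-q-\delta Jv\|_\infty\le C\delta^3 \tag{8}$$
fails with negligible probability. For $v=0$ the second bound does not involve $\hat b$. Since $|(Jv)_i|\le r_i$, that bound and Taylor's theorem give, for both values of $y$,
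$$f_i(y,0,Z_i^1)=a_i(y)+\delta s_i(y)(Jv)_i+O(\delta^2r_i^2+\delta^3). \tag{9}$$

**Calibration.** Apply (9) with $v=0$ and $v=\mathbf 1$, noting that $(J\mathbf 1)_i=r_i$. The events $Y_i^1=y$ have probability at least $\kappa/4$, so the sampling errors are again $O(\delta^3)$. Except with negligible probability,
$$\hat a_i(y)=a_i(y)+O(\delta^3),\qquad\hat s_i(y)=s_i(y)+O(\delta r_i+\delta^2/r_i)=s_i(y)+O(\delta)$$
whenever $r_i\ge\delta$. Fix such a calibration. Assumption 4(b) gives $|\hat s_i(y)|\ge\kappa/2$, so $|X_i|\le C/\delta$. By (7), the law of (1) has the required mixture form.

**Property (i).** Define
$$\psi_i(y,z)=\frac{f_i(y,0,z)-\hat a_i(y)}{\delta\hat s_i(y)}\ \text{ if }r_i\ge\delta,\qquad\psi_i=0\ \text{ otherwise}.$$
Then $\chi_i(y):=\mathbb E[X_i\mid Y^1=y]=\psi_i(y_i,(Jy)_i)$. On (8), for every $i$,
$$\psi_i(0,Z_i^1)=(Jv)_i+O(\delta),\qquad\psi_i(1,Z_i^1)=(Jv)_i+O(\delta). \tag{10}$$
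Thus $\mathbb E[X_i]=(Jv)_i+O(\delta)$. Except with negligible probability, the sampling error in each coordinate of (1) is $O(\delta^{-1}\sqrt{\ell/m})=O(\delta)$, and the Gaussian term is $O(\sigma\sqrt\ell)=O(\delta)$.

**Property (ii).** Take $\operatorname{Lip}(U)=1$. By symmetry, the gradient in $v$ is $m$ times the gradient in the input of the first probe. Condition on the other probes, and define
$$H(y)=\mathbb E[U(\mathcal O)\mid Y^1=y],\qquad\Psi(y)=\mathbb E[\nabla U(\mathcal O)\mid Y^1=y],$$
where $Y^1$ belongs to the first probe. These functions do not depend on that probe's input or on its $Y^0$, and $\|\Psi\|\le1$. Write $\partial_jH(y)$ for the value of $H$ with $y_j=1$ minus its value with $y_j=0$. By (7),
$$\frac{\partial}{\partial v_j}\mathbb E[U(\mathcal O(v))]=\mathbb E\big[\delta\theta_j\,m\,\partial_jH(Y^1)\big].$$

Given $Y^1=y$, the coordinates of $X/m$ are independent and bounded by $\beta=C/(\delta m)\le\sigma$. For $i\neq j$, flipping $y_j$ changes the law of coordinate $i$ by at most $J_{ij}$ in total variation. Lemma 7, with $K=I+J$, gives
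$$m\,\partial_jH(y)=\langle\Psi(y),\partial_j\chi(y)\rangle+E_j(y),\qquad\|E(y)\|\le Cm\beta^2/\sigma\le C\delta .$$
Consequently,
$$\big\|\nabla_v\mathbb E[U(\mathcal O(v))]-\mathbb E[Q^{\sf T}\Psi(Y^1)]\big\|\le C\delta,\qquad Q_{ij}=\delta\theta_j\,\partial_j\chi_i(Y^1).$$

It remains to compare $Q$ with $J$. If $r_i\ge\delta$ and $j\ne i$, the mean value theorem gives
$$Q_{ij}=J_{ij}\,\theta_j\,\frac{f_i'(Y_i^1,0,z)}{\hat s_i(Y_i^1)}\quad\text{for some $z$ with }|z-Z_i^1|\le1/D .$$
On (8), this equals $J_{ij}(1+O(\delta))$. Since $J_{ii}=0$, (10) gives $Q_{ii}=O(\delta^2)$ on the same event. The rows of $Q$ with $r_i<\delta$ vanish. The corresponding rows of $J$ form a matrix with row sums below $\delta$ and column sums at most one, hence with norm at most $\sqrt\delta$.

Therefore $\|Q-J\|\le C\sqrt\delta$ on (8). Off that event we still have $|Q_{ij}|\le C(I+J)_{ij}$, so $\|Q\|\le C$. Since $\mathbb E[\Psi(Y^1)]=\mathbb E[\nabla U(\mathcal O(v))]$, property (ii) follows. ∎

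### A.3 Proof of Proposition 3

When $i$ is flagged at step $k$, set $x^{(i)}=\pm\Pi_Sx_k$, with the sign of its oracle output. Property (i) and $\gamma\le\eta/4$ give $(Mx^{(i)})_i\ge\eta/4$. It remains to bound $\|M_S\|$.

**One sweep.** Suppose that $\Lambda=\|M_S\|>4\eta$. Let $u$ be any unit eigenvector of $M_S$ whose eigenvalue satisfies $|\lambda|\ge(1-1/\ell)\Lambda$. Let $R$ be the flagged set, and put $\varpi=\mathbb E\|\Pi_Ru\|^2$. We claim that
$$\varpi\ge(32\ell)^{-2}. \tag{11}$$

For the chain (2), define $h_k(x)=\mathbb E[\langle u,x_\ell\rangle\mid x_k=x]$. Apply property (ii), for the compressed oracle, to $U(o)=h_{k+1}(\phi(o/\eta))$. This gives
$$\Big\|\nabla h_k(x)-\frac{M_S}\eta\,\mathbb E[\Phi_k\nabla h_{k+1}(x_{k+1})\mid x_k=x]\Big\|\le\frac\gamma\eta\operatorname{Lip}(h_{k+1}). \tag{12}$$
Here $\Phi_k$ is the diagonal matrix of the values of $\phi'$ at step $k$. Its diagonal entries lie in $[0,1]$ and equal one outside $R$. By backward induction, $\operatorname{Lip}(h_k)\le\rho^{\ell-k}$, where $\rho=(\Lambda+\gamma)/\eta$.

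Put $g_k=\mathbb E\langle u,\nabla h_k(x_k)\rangle$ and $a=\lambda/\eta$, so that $g_\ell=1$ and $|a|\ge2$. By symmetry, $u^{\sf T}M_S=\lambda u^{\sf T}$. Also $\mathbb E\|(I-\Phi_k)u\|\le\sqrt\varpi$. Hence (12) implies
$$|g_k-ag_{k+1}|\le\rho^{\ell-k-1}\big(|a|\sqrt\varpi+\gamma/\eta\big).$$
We have $\rho/|a|\le(1+1/\ell)/(1-1/\ell)$, so its powers up to $\ell-1$ are at most $e^2<8$. Dividing by $|a|^{\ell-k}$ and summing over $k$ yields
$$|a^{-\ell}g_0-1|\le8\ell\Big(\sqrt\varpi+\frac\gamma{2\eta}\Big)\le8\ell\sqrt\varpi+\frac14 .$$

On the other hand, $|h_0|\le\sqrt n$ and $x_0$ is uniform on the cube. Integrating along coordinate $j$ shows that the $j$th partial derivative of $h_0$ has mean at most $\sqrt n$ in absolute value. Thus $|g_0|\le n$, and $|a^{-\ell}g_0|\le n2^{-\ell}\le1/2$. This proves (11).

**Repeated sweeps.** Let $p=2\ell^2$ and $\Theta(S)=\operatorname{tr}M_S^p$. Apply Jensen's inequality $\langle w,M_Sw\rangle^p\le\langle w,M_S^pw\rangle$ to an orthonormal eigenbasis of $M_{S\setminus R}$ in $\mathbb R^{S\setminus R}$. With $(\lambda_j,u_j)$ the eigenpairs of $M_S$, this gives
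$$\Theta(S\setminus R)\le\sum_{i\in S\setminus R}(M_S^p)_{ii}=\sum_j\lambda_j^p\big(1-\|\Pi_Ru_j\|^2\big).$$
Eigenvalues with $|\lambda_j|<(1-1/\ell)\Lambda$ contribute at most $ne^{-2\ell}\Lambda^p\le\Theta(S)/2$ to $\Theta(S)$. By (11), whenever $\|M_S\|>4\eta$,
$$\mathbb E[\Theta(S\setminus R)]\le(1-2^{-11}\ell^{-2})\,\Theta(S).$$

The norm $\|M_S\|$ cannot increase as $S$ shrinks. After $2^{13}\ell^5$ sweeps, therefore,
$$\mathbb E\big[\Theta(S)\,1\{\|M_S\|>4\eta\}\big]\le e^{-4\ell^3}n(3n)^p.$$
It follows that $\mathbb P(\|M_S\|>4\eta)\le e^{-4\ell^3}n(n/\eta)^p\le e^{-\ell}$. ∎

### A.4 Proof of Theorem 1

The trial stops with an arbitrary output if a step is undefined or its time budget runs out. It uses polynomially many probes in $\ell/\varepsilon$. By Lemma 6, we may therefore assume exact washouts, at the cost of a negligible probability.

**Small degrees.** Suppose that $D<\ell\delta^{-6}$. Run probes with $v=0$, and let $W$ be the treatment vector in step 2. For $i\ne j$, consider
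$$(2W_j-1)(1-Y_j^0)(1-Y_i^1)\,Y_i^2 .$$
Given $Y^0$, the treatment $W_j$ affects only coordinate $j$ of $Y^1$. With $z=(JY^0)_j$ and $z'=\sum_{k\ne j}J_{ik}Y_k^1$, the mean of this statistic is
$$\tfrac12\,\mathbb E\Big[(1-Y_j^0)(1-Y_i^1)\{f_j(0,1,z)-f_j(0,0,z)\}\{f_i(0,0,z'+J_{ij})-f_i(0,0,z')\}\Big].$$
It is zero if $A_{ij}=0$. If $A_{ij}=1$, each factor in braces has constant sign, by Assumption 4 and continuity. Lemma 6 then shows that the mean is at least $\kappa^4/(8D)$ in absolute value. By Hoeffding's inequality, $C\ell D^2$ probes recover $A$ exactly, except with negligible probability. They take at most $C\ell^2D^2\le C(\ell/\varepsilon)^{64}$ periods.

**Large degrees.** Suppose that $D\ge\ell\delta^{-6}$, and set $\eta=\varepsilon/(12\ell)$. Proposition 2 supplies a $\gamma$-oracle $\mathcal O$ for $J$, with $\gamma=C\sqrt\delta\le\eta/(32\ell)$.

We proceed in levels. After level $h$ we will have a set $S$ and a symmetric matrix $\tilde J$ with
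$$|S^c|\le n2^{-h},\qquad\|\tilde J-J_S\|\le4h\eta. \tag{13}$$
Initially $S=\emptyset$ and $\tilde J=0$.

Suppose that (13) holds and $S^c\ne\emptyset$. The matrix
$$N=J-J_S=\Pi_{S^c}J+\Pi_SJ\Pi_{S^c}$$
is symmetric and nonnegative, and its entries sum to at most $s=2|S^c|$. We learn it in rounds. Given symmetric matrices $\Xi_1,\dots,\Xi_{t-1}$ from earlier rounds of this level, put $\lambda=\eta/32$ and
$$(\hat N_t)_{ij}=\frac{s\exp\big(\lambda\sum_{k<t}(\Xi_k)_{ij}\big)}{1+\sum_{i',j'}\exp\big(\lambda\sum_{k<t}(\Xi_k)_{i'j'}\big)}.$$
The matrix $M=N-\hat N_t$ is symmetric with $\|M\|\le3n$, and two calls to $\mathcal O$ give a $2\gamma$-oracle for it. Apply Proposition 3 to obtain a set $S'$ and vectors $x^{(i)}$.

If $|S'^c|\le|S^c|/2$, end the level, replacing $S$ by $S'$ and $\tilde J$ by $(\tilde J+\hat N_t)_{S'}$. Then (13) holds for $h+1$, because
$$J_{S'}-(\tilde J+\hat N_t)_{S'}=(J_S-\tilde J)_{S'}+M_{S'}.$$

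Otherwise, form the matrix whose $i$th row is $x^{(i)}$ for $i\notin S'$ and zero for $i\in S'$. Let $\Xi_t$ be its symmetric part. Its entries lie in $[-1,1]$, and in the entrywise inner product,
$$\langle N-\hat N_t,\Xi_t\rangle=\sum_{i\notin S'}(Mx^{(i)})_i\ge s\eta/16 .$$

The matrices $\hat N_t/s$ are exponential weights on $n^2$ experts, together with one extra expert whose gain is zero. Likewise $N/s$ extends to a distribution on these experts. The usual regret bound for gains in $[-1,1]$ states that
$$\sum_{k\le t}\langle N-\hat N_k,\Xi_k\rangle\le s\Big(\frac{\log(n^2+1)}\lambda+\lambda t\Big).$$
The second case therefore occurs at most $2^{10}\eta^{-2}\log(n^2+1)$ times in a level.

After at most $1+\log_2n\le\ell$ levels, $S^c$ is empty and $\|\tilde J-J\|\le\varepsilon/3$. Return any $\hat J\in\mathcal J$ with $\|\hat J-\tilde J\|\le2\varepsilon/3$. One exists because $J\in\mathcal J$.

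There are at most $\ell$ levels, $C\ell/\eta^2$ rounds per level, and $C\ell^6$ oracle calls per round. Each call takes $C\ell m$ periods. Including calibration, the length is at most $C(\ell/\varepsilon)^{32}$. The union of all failure events has negligible probability. ∎

### A.5 Proof of Theorem 4

Let $\xi=c\varepsilon$, with $c$ sufficiently small. Set
$$H=\lceil1/\xi\rceil,\qquad N=\lceil\ell/\xi^2\rceil,\qquad R=\lceil17N/\xi\rceil .$$
First apply Theorem 1, with failure probability $\alpha/2$, to obtain
$$\|\hat J-J\|\le\xi N/(RH). \tag{14}$$
The right side is of order $\xi^3$ and is at most $\xi$, so this takes at most $C(\ell/\varepsilon^3)^{64}$ periods. Condition on (14). The second stage consists of at most $R$ episodes of $H$ periods each, hence at most $C\ell\varepsilon^{-4}$ periods.

**The fitted model.** Divide $[0,1]$ into $H$ equal intervals. A *cell* is a tuple $(i,y,w,\mathcal I)$, where $\mathcal I$ is one of these intervals. It is visited at time $t$ if $Y_{it}=y$, $W_{it}=w$ and $(\hat JY_t)_i\in\mathcal I$. It is *full* after $N$ visits in the second stage, and its estimate is the mean of $Y_{i(t+1)}$ over those first $N$ visits.

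Before each episode, fit each $\hat f_i$ among the activation functions allowed in a model. Choose it to minimize the largest discrepancy between a full cell's estimate and the value at that cell's midpoint. Together with $\hat J$, this defines $\hat F$.

Let $u_i(y,w,z)$ be the distance from $z$ to the nearest interval $\mathcal I$ for which $(i,y,w,\mathcal I)$ is full, or one if there is none. For vectors $y,w$, put
$$u(y,w)=\frac1n\sum_iu_i\big(y_i,w_i,(\hat Jy)_i\big).$$
This function is $2$-Lipschitz in $y$ for $|\cdot|_1$.

We claim that, except with negligible probability, at the start of every episode,
$$e(y,w):=|F(y,w)-\hat F(y,w)|_1\le2u(y,w)+9\xi\quad\text{for all }y,w. \tag{15}$$
Let $\beta_i=N^{-1}\sum_t|((J-\hat J)Y_t)_i|$, summed over the second stage. By (14), the average of the $\beta_i$ is at most $\xi$. Each visit is determined before its outcome is drawn. The Azuma–Hoeffding inequality thus bounds the sampling error of every full cell by $\xi$, except with negligible probability.

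On this event, each cell's estimate is within $2\xi+\beta_i$ of the true value at its midpoint. So $|\hat f_i-f_i|\le4\xi+2\beta_i$ at these midpoints. Both functions are $1$-Lipschitz in $z$, which gives $|\hat f_i-f_i|\le2u_i+6\xi+2\beta_i$ everywhere. Averaging over $i$ and adding $|(J-\hat J)y|_1\le\xi$ proves (15).

**Exploration.** Before each episode, apply Lemma 8 to the model $\hat F$ and the reward $u$, with all treatment vectors allowed. Let $\hat g$ be the optimal average reward. If $\hat g\le25\xi/\kappa$, stop and return $\hat F$. Otherwise, follow the optimal rule for $H$ periods.

Let $\bar u\in[0,1]$ be the average of $u(Y_t,W_t)$ during such an episode. If (15) holds at its start, then (5) gives
$$\frac5\kappa\,\mathbb E[\bar u\mid\text{past}]+\frac{18\xi}\kappa\ge\frac{25\xi}\kappa-\frac{2\xi}\kappa,$$
so $\mathbb E[\bar u\mid\text{past}]\ge\xi$.

On the other hand, $u(Y_t,W_t)$ is at most the fraction of units visiting a cell that was not full when the episode began. Each cell receives at most $N+H$ such visits, and each unit has $4H$ cells. Hence the sum of $\bar u$ over all episodes is at most $4(N+H)\le8N$.

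Replace $\bar u$ by one for episodes that are not run, or at whose start (15) fails. By the Azuma–Hoeffding inequality, the modified sum over $R$ episodes is at least $R\xi/2>8N$, except with probability $e^{-R\xi^2/2}\le e^{-\ell}$. Except with negligible probability, the procedure therefore stops within its budget, with (15) in force.

**The model is accurate under every regime.** At stopping, let $g$ be the optimal average of $u$ in the true model. Apply (5) with the roles reversed, running the true optimal rule in $\hat F$. Letting the horizon grow and using (15),
$$g\le\frac5\kappa\hat g+\frac{18\xi}\kappa\le C\xi .$$
Using (15) once more, every regime in the true system satisfies
$$\limsup_{t\to\infty}\ \mathbb E\,\frac1t\sum_{k<t}e(Y_k,W_k)\le2g+9\xi\le C\xi. \tag{16}$$

**Conclusions.** For part 2, apply Lemma 8 to $\hat F$, the constraint $\mathcal W$ and the reward $|y|_1$. Call the resulting number $g_{\mathcal W}$ and the rule $\hat\omega$. By (4), (5) and (16), every $\mathcal W$-regime has true value at most $g_{\mathcal W}+C\xi$, whereas $V(\hat\omega)\ge g_{\mathcal W}-C\xi$.

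For part 1, fix $\pi$ and a sign vector $s$, and put $r(y)=\langle s,y\rangle/n$. Let $P$ and $\hat P$ be the true and fitted kernels under $\pi$. By (3), the function $h=\sum_{t\ge0}(\hat P^tr-\mathbb E_{\hat\mu(\pi)}r)$ is $(1/\kappa)$-Lipschitz. It satisfies $h-\hat Ph=r-\mathbb E_{\hat\mu(\pi)}r$. By stationarity and (16),
$$\mathbb E_{\mu(\pi)}r-\mathbb E_{\hat\mu(\pi)}r=\mathbb E_{\mu(\pi)}[Ph-\hat Ph]\le\kappa^{-1}\mathbb E_{\mu(\pi)}[e(Y,W)]\le C\xi .$$
Maximize over $s$ and $\pi$. Taking $c$ small proves both parts. ∎

### A.6 Proof of Theorem 5

Each family is indexed by hidden signs $\zeta$, to which we give the prior of Lemma 9. Let $\mathcal H_t$ consist of the seed and $Y_0,\dots,Y_t$, and put $I_t=I(\zeta;\mathcal H_t)$. Then $I_0=0$ and
$$I_{t+1}-I_t=I(\zeta;Y_{t+1}\mid\mathcal H_t).$$
This increment is at most the expected Kullback–Leibler divergence from the true transition law to any law determined by $\mathcal H_t$. All outcome probabilities below lie in $[1/8,3/4]$. The divergence between two product laws is thus at most a constant times the squared distance between their means.

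**Part 1.** Divide the units into known blocks of size $2D$, each with balanced hidden signs. Join two units if they lie in the same block and have opposite signs. Give every unit the activation function
$$f(y,0,z)=\tfrac18+\tfrac z2,\qquad f(y,1,z)=\tfrac12+\tfrac z4 .$$

If the two sides of a block have mean treatment probabilities $p_\pm$, their stationary mean outcomes solve
$$m_\pm=\frac{1+3p_\pm}8+\Big(\frac12-\frac{p_\pm}4\Big)m_\mp .$$
The block's value $v(p_+,p_-)=(m_++m_-)/2$ is Lipschitz, with
$$v(1,0)=\frac{29}{56},\qquad v(p,p)=\frac{1+3p}{4+2p}.$$
The last function is increasing and concave, and equals $1/2$ at $p=1/2$. Since $p_+-p_-=2\Delta_b(\pi)$, every $\pi\in\mathcal P$ has $V(\pi)\le1/2+C\Delta(\pi)$. The optimum is at least $1/2+1/56$. Success therefore requires $\mathbb E[\Delta(\hat\pi)]\ge c$, and Lemma 9 gives $I_T\ge cn$ for large $D$.

Compare each transition with the law obtained by replacing every exposure by the mean outcome of its block. In block $b$ this changes each exposure by $|\Delta_b(Y_t)|$, so
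$$I_{t+1}-I_t\le Cn\,\mathbb E[\Delta(Y_t)^2]. \tag{17}$$
By Lemma 9, the right side is at most $C(I_t+n/D)$. Hence $I_T\le(1+C)^Tn/D$, and success requires $T\ge c\log D$.

If the trial is non-adaptive, $W_t$ is independent of $\zeta$, so $\mathbb E[\Delta(W_t)^2]\le2/D$. Within block $b$, the conditional mean of $Y_{i(t+1)}$ is a common affine function of $W_{it}$, with slope in $[0,1]$, plus an error of size at most $|\Delta_b(Y_t)|/2$. The Bernoulli noise contributes variance at most $1/D$ to $\Delta_b(Y_{t+1})$. Therefore
$$\|\Delta(Y_{t+1})\|_{L^2}\le\tfrac12\|\Delta(Y_t)\|_{L^2}+\|\Delta(W_t)\|_{L^2}+D^{-1/2}.$$
It follows that $\mathbb E[\Delta(Y_t)^2]\le C/D$ for all $t$. By (17), $I_T\le CTn/D$, and success requires $T\ge cD$.

**Part 2.** Let $\zeta$ be one balanced block of length $n$, and put $x=\mathbf 1+\zeta/2$. For each $\zeta$, fix a graph with $\|A-xx^{\sf T}/4\|\le C\sqrt n$. To see that one exists, draw edges independently with probabilities $x_ix_j/4$. A symmetric matrix with independent, centered, bounded upper-triangular entries has norm $O(\sqrt n)$ with positive probability (Vershynin, 2018, Corollary 4.4.8). Take $D=n$ and
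$$f_i(y,w,z)=\frac14+\frac w4+\frac z{8x_i}.$$
Then
$$F(y,w)=\frac{\mathbf 1+w}4+\Big(\frac{\mathbf 1x^{\sf T}}{32n}+E\Big)y,\qquad\|E\|\le Cn^{-1/2}. \tag{18}$$

Solving the linear equations for the stationary means gives, uniformly in $\pi$,
$$V(\pi)=\frac8{31}(1+|\pi|_1)+\frac{\langle\zeta,\pi\rangle}{248\,n}+O(n^{-1/2}).$$
Treating exactly the positive units makes the second term $1/496$. For large $n$, success thus requires $\mathbb E\langle\zeta,\hat\pi\rangle\ge cn$, and Lemma 9 gives $I_T\ge cn$.

Given $\mathcal H_t$, the mean (18) without $E$ depends on $\zeta$ only through $\langle\zeta,Y_t\rangle$. This integer takes at most $n+1$ values. Moreover $\|EY_t\|^2\le C$. Conditioning first on the integer, we obtain
$$I_{t+1}-I_t\le\log(n+1)+I\big(\zeta;Y_{t+1}\mid\mathcal H_t,\langle\zeta,Y_t\rangle\big)\le\log(n+1)+C .$$
Hence $T\ge cn/\log n$.

**Part 3.** Let $n=4D$. Give a known set of $2D$ units balanced hidden signs, and divide the rest into known sets $R_+$ and $R_-$ of size $D$. Join each unit of sign $\pm$ to all of $R_\pm$. Take
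$$f_i(y,w,z)=\tfrac14+\tfrac w4+s_iz,$$
where $s_i=0$ on the signed units and $s_i=\pm1/8$ on $R_\pm$. Extending $\zeta$ by zero, we have exactly
$$V(\pi)=\frac{1+|\pi|_1}4+\frac{\langle\zeta,\pi\rangle}{32\,n}.$$
Treating the positive units and $R_+$ exhausts the budget and makes the second term $1/128$. As before, success requires $I_T\ge cn$. Given $\mathcal H_t$, the transition law depends on $\zeta$ only through $\langle\zeta,Y_t\rangle$. Thus $I_T\le T\log(n+1)$, and $T\ge cn/\log n$. ∎
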